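\documentclass[11pt]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\jt}[2]{#1\mathbin{:_{#2}}}
\newcommand{\cs}{\mathcal{CS}}
\newcommand{\cc}[1]{\ensuremath{\mathsf{#1}}}
\newcommand{\sT}{\mathsf{T}\,}
\newcommand{\sF}{\mathsf{F}\,}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}[1]{\lVert #1\rVert}

\title{Six Complexity Classes for Multiagent Justification Logic with Trusting Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Achilleos introduced a family of multi-agent justification logics in which agents can convert and verify each other's justifications, and showed that these interactions can raise the complexity of satisfiability.

We determine the complexity of every \emph{trusting} logic of the family. In these logics conversion is acyclic, and a consistent agent who can verify the justifications of a consistent, non-factive agent also accepts them. For schematic, axiomatically appropriate, polynomial-time constant specifications, satisfiability for each trusting logic is complete for one of $\Sigma_2^p$, \cc{PSPACE}, \cc{EXP}, \cc{NEXP}, \cc{EXPSPACE} and \cc{2EXP}. All six classes occur, and the class can be computed from the interactions in polynomial time. The exponential model property stated for the family turns out to be false, and one of the logics is unconditionally harder than its modal counterpart.
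\end{abstract}

\section{Introduction}

Justification Logic replaces the modal statement ``$\psi$ is believed'' by $t:\psi$, read ``$t$ is a reason to believe $\psi$''. It began with Artemov's Logic of Proofs, \cc{LP} \cite{Art}. One of its attractions is its complexity. Under the usual assumptions on the constant specification, satisfiability for the basic single-agent systems is $\Sigma_2^p$-complete \cite{Kuz,BK,NEXP}, while their modal counterparts are \cc{PSPACE}-complete.

Yavorskaya \cite{Yav} considered two agents, one of whom can convert or verify the justifications of the other. Achilleos \cite{Jumps} allowed any number of agents, of varying reliability, with any pattern of conversion and verification. He found \cc{PSPACE}-complete and \cc{EXP}-complete members of this family. He also stated that every satisfiable $\phi$ has a model with at most $2^{|\phi|}$ worlds, and derived a general \cc{NEXP} upper bound. Later he gave a \cc{NEXP}-hard logic with four agents \cite{NEXP}; see also his thesis \cite{Thesis}. This work raises two questions: which jumps in complexity are possible, and which interactions cause them?

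We answer both for the \emph{trusting} logics of the family (Definition~\ref{def:trust}), with constant specifications that are schematic, axiomatically appropriate and in \cc{P}. Trust forbids cycles of conversions, and it asks that verification of a consistent, non-factive agent by a consistent agent be backed by conversion. All other verifications are unrestricted. Theorem~\ref{thm:main} places each trusting logic in one of six classes by explicit conditions on its interactions. The hardest trusting logics with a given number of agents are complete for the following classes.
\begin{center}
\begin{tabular}{c|ccccc}
agents & $1$ & $2$ & $3$ & $4$ & $\geq5$\\ \hline
class & \ $\Sigma_2^p$\ & \ \cc{PSPACE}\ & \ \cc{NEXP}\ & \ \cc{EXPSPACE}\ & \ \cc{2EXP}
\end{tabular}
\end{center}
Thus the general \cc{NEXP} bound fails unless $\cc{NEXP}=\cc{2EXP}$. The model property behind it fails outright, since four agents can force doubly exponential models. We also obtain a \cc{2EXP}-complete justification logic whose modal counterpart is in \cc{EXP}. We do not classify the logics that are not trusting.

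The higher jumps come from the proof checker. When agent $j$ verifies a compound justification of agent $i$, she obtains a \emph{record} of the fact that its parts were available to $i$ at the same world. If $j$ keeps her evidence along a path on which $i$ loses his, she can collect exponentially many records. The use of $!$ to compare distant worlds is due to Achilleos \cite{NEXP}. We show that records can also serve as a reusable memory, when several forgetful agents take turns in holding them. The main work is the converse: if no such relay exists, every long path has points through which little new information passes. The distinction between linear and branching tableaux, which accounts for the \cc{PSPACE} and \cc{EXP} lower bounds, comes from \cite{Diamond}.

Section~\ref{sec:logic} recalls the logics. Section~\ref{sec:tab} states the classification, gives a tableau procedure and proves the upper bounds. Section~\ref{sec:jumps} proves the lower bounds and examines specific logics.

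\section{Multiagent Justification Logic with Trusting Agents}\label{sec:logic}

Apart from Definition~\ref{def:trust}, the material in this section is from \cite{Jumps,NEXP}.

\subsection{Syntax}

The agents are $[n]=\{1,\dots,n\}$. Terms are built from constants and variables by $[s+t]$, $[s\cdot t]$ and $!t$. Formulas are built from propositional variables and $\bot$ by $\to$ and $\jt{t}{i}\psi$. For $D,F\subseteq[n]$ and $V,C\subseteq[n]^2$, the logic $J=(J^n_{D,F,V,C})_\cs$ has modus ponens, finitely many schemes for classical propositional logic, and the following axioms.
\begin{description}
\item[Application:] $\jt{s}{i}(\psi\to\chi)\to(\jt{t}{i}\psi\to\jt{[s\cdot t]}{i}\chi)$.
\item[Concatenation:] $\jt{s}{i}\psi\to\jt{[s+t]}{i}\psi$ and $\jt{s}{i}\psi\to\jt{[t+s]}{i}\psi$.
\item[Factivity:] $\jt{t}{i}\psi\to\psi$, for $i\in F$.
\item[Consistency:] $\jt{t}{i}\bot\to\bot$, for $i\in D$.
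\item[Verification:] $\jt{t}{i}\psi\to\jt{!t}{j}\jt{t}{i}\psi$, for $iVj$.
\item[Conversion:] $\jt{t}{i}\psi\to\jt{t}{j}\psi$, for $iCj$.
\end{description}
The constant specification $\cs$ is a set of formulas $\jt{c}{i}A$, with $c$ a constant and $A$ an axiom. Its closure under the passage from $\jt{t}{i}\psi$ to $\jt{!t}{j}\jt{t}{i}\psi$, for all $j$, is $cl(\cs)$. The members of $cl(\cs)$ are theorems of $J$.

Throughout, $\cs$ is in \cc{P}, \emph{schematic} (constants justify whole schemes) and \emph{axiomatically appropriate} (every agent has a constant for every axiom). Theorems can then be \emph{internalized}: from a tree-like proof of $\psi$ and an agent $i$ one computes in polynomial time a variable-free term $c$ with $\vdash\jt{c}{i}\psi'$ for every substitution instance $\psi'$ of $\psi$. One follows the proof, using application for modus ponens \cite[Lemma 1]{NEXP}.

An agent inherits consistency and factivity from the agents it converts to. So the consistent and the factive agents are, respectively,
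\[S=\{i\mid iC^*j\text{ for some }j\in D\cup F\},\qquad R=\{i\mid iC^*j\text{ for some }j\in F\}.\]

\begin{definition}\label{def:trust}
$J$ is \emph{trusting} if $C^*$ is antisymmetric and, for all $i\in S\setminus R$ and $j\in S$, $iVj$ implies $iC^*j$.
\end{definition}

All one-agent logics of the family are trusting, as are the logics $\mathcal J_1,\mathcal J_2$ of \cite{Jumps}. So is every logic with antisymmetric $C^*$ in which $D\subseteq F$, or in which all verifications are positive introspection. From now on $J$ is a fixed trusting logic, so $n$ is a constant.

\subsection{Semantics}

A frame is a nonempty set of worlds with relations $R_1,\dots,R_n$. We require $R_i$ to be reflexive for $i\in F$ and serial for $i\in D$, that $R_j\subseteq R_i$ for $iCj$, and that $R_jR_i\subseteq R_i$ for $iVj$. A model, in the style of Fitting \cite{Fit}, adds a valuation and an admissible evidence function. The latter assigns a set of worlds $\mathcal A_i(t,\psi)$ to each agent, term and formula, so that:
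\begin{itemize}
\item $\mathcal A_i(s,\psi\to\chi)\cap\mathcal A_i(t,\psi)\subseteq\mathcal A_i(s\cdot t,\chi)$;
\item $\mathcal A_i(s,\psi)\cup\mathcal A_i(t,\psi)\subseteq\mathcal A_i(s+t,\psi)$;
\item $\mathcal A_i(t,\psi)$ contains all worlds if $\jt{t}{i}\psi\in cl(\cs)$;
\item $\mathcal A_i(t,\psi)\subseteq\mathcal A_j(t,\psi)$ if $iCj$, and $\mathcal A_i(t,\psi)\subseteq\mathcal A_j(!t,\jt{t}{i}\psi)$ if $iVj$;
\item (distribution) $\mathcal A_i(t,\psi)$ is closed under $R_j$-successors if $iVj$.
\end{itemize}
The formula $\jt{t}{i}\psi$ is true at a world if the world is in $\mathcal A_i(t,\psi)$ and $\psi$ is true at all its $R_i$-successors. $J$ is sound and complete for these models. A formula is satisfiable if it is true at some world of some model.

\subsection{The $*$-calculus}

Write $\sigma\ {*_i}(t,\psi)$ for $\sigma\in\mathcal A_i(t,\psi)$ and read the conditions above as rules. The result is the $*$-calculus of the frame \cite{Kru,Jumps}. The expressions derivable from a set of hypotheses form the least admissible evidence function that contains the hypotheses.

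\section{Tableaux}\label{sec:tab}

\subsection{The Agents and their Interactions}

A \emph{letter} is an agent in $S\setminus R$ that converts to no other agent of $S$. Let $\Sigma$ be the set of letters. Then $\Sigma\subseteq D$, and every agent of $S$ has a $C$-path to $F\cup\Sigma$. A letter $a$ is \emph{transitive} if $aVa$. As in \cite{Jumps}, let $C_F=C\cup(V\cap(R\times S))$. Put
\[G_i=\{a\in\Sigma\mid iC_F^*a\},\qquad P_i=\bigcup_{iVj}G_j .\]
The letters in $P_i$ are those along which $i$ keeps its evidence. For $i\notin S$ the set $G_i$ is empty. Trust gives $P_i\subseteq G_i$ for $i\in S$. For a letter $a$ we have $G_a=\{a\}$, and $P_a$ is $\{a\}$ if $a$ is transitive and empty otherwise.

A \emph{star} is a language $X^*$ with $X\subseteq\Sigma$. Let $T_{ik}$ be the union of the products $P_{i_0}^*\cdots P_{i_r}^*$ over all simple paths $i=i_0Ci_1C\cdots Ci_r=k$, where $r\geq0$. Let
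\[K_{ik}=\bigcup_{iVj}T_{jk},\qquad L_i=\bigcup_{k\in F}T_{ik}\ \cup\ \bigcup_{a\in\Sigma}T_{ia}a .\]
The languages $T_{ik}$ and $K_{ik}$ are unions of products of at most $n$ stars, so they are closed under deleting letters.

Induction on $C_F$-paths gives $G_i\subseteq L_i$; for a $V$-edge, use that $P_i^*\subseteq L_i$ when $i\in R$. All agents $l$ on the paths that define $L_i$ are in $S$, so they satisfy $P_l\subseteq G_l\subseteq G_i$. It follows that $L_i\subseteq G_i^*$, that
\begin{equation}\label{eq:L}
ua\in L_i\iff u\in T_{il}\text{ and }a\in G_l\text{ for some }l,
\end{equation}
and that $L_i$ contains the nonempty prefixes of its words.

\begin{lemma}\label{lem:transport}
Let $w=a_1\cdots a_r$, and let $\sigma R_{a_1}\cdots R_{a_r}\sigma'$ in a model. If $w\in L_i$, then $\sigma R_i\sigma'$. If $\sigma\models\jt{t}{i}\psi$, then $w\in T_{ik}$ implies $\sigma'\models\jt{t}{k}\psi$, and $w\in K_{ik}$ implies $\sigma'\models\jt{!t}{k}\jt{t}{i}\psi$.
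\end{lemma}
\begin{proof}
If $iC_Fj$, then $R_j\subseteq R_i$. So for $a\in P_i$ there is a $j$ with $iVj$ and $R_a\subseteq R_j$. Hence $R_aR_i\subseteq R_i$, and by Verification the truth of $\jt{t}{i}\psi$ persists along $R_a$. Combine this with Conversion and Verification.\qed
\end{proof}

A word is \emph{reduced} if it has no factor $aa$ with $a$ transitive. For reduced $\sigma$, let $\sigma\circ w$ be obtained from $\sigma w$ by contracting such factors. The \emph{free frame} has the reduced words as worlds, and $R_i$ relates $\sigma$ to $\sigma\circ w$ for $w\in L_i$. It is a frame for $J$; in particular, $iVj$ gives $L_jL_i\subseteq P_i^*L_i\subseteq L_i$. Each $R_a$, $a\in\Sigma$, is a function. Since $G_j\subseteq L_j\subseteq G_j^*$, distribution says exactly that $i$'s evidence passes from $\sigma$ to $\sigma a$ when $a\in P_i$.

The \emph{weight} $\wt X$ of $X\subseteq\Sigma$ counts $1$ for each transitive letter and $2$ for each other letter. Over a set of weight at most $1$, reduced words have length at most $1$. Over a set of weight $2$, they are determined by their first letter and their length. Over a heavier set, they branch.

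A \emph{channel} of length $r\geq0$ is a sequence of agents $\kappa=(i_0,\dots,i_r)$ such that
$K_\kappa=K_{i_0i_1}\cdots K_{i_{r-1}i_r}$ is nonempty. Its \emph{writer} is $i_0$ and its \emph{reader} is $i_r$. Write $i\Rightarrow k$ if some channel of positive length has writer $i$ and reader $k$. For such a channel, $K_\kappa P_k^*\subseteq K_\kappa$.

\begin{definition}
A set $X\subseteq\Sigma$ is \emph{active} if $X\subseteq P_k$ for some $k\in S$. It is \emph{recordable} if it is active and there are $i\Rightarrow l$ with $X\not\subseteq P_i$ and $X\subseteq P_l$.
\end{definition}

If $X\subseteq P_k$ and $k\in S$, then $X^+\subseteq L_k$, so one formula can constrain all worlds reached by letters of $X$. Along a recordable set, records accumulate. The next definition describes when they can be forgotten and replaced. It sets aside certain agents whose records can only be consulted in a few ways.

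\begin{definition}
Let $B,X,Y\subseteq\Sigma$.
\begin{enumerate}
\item A channel is \emph{$B$-short} if each of its steps $(i,k)$ has $B\not\subseteq P_i$ and $B^*\not\subseteq K_{ik}$.
\item $U(Y)$ is the set of agents $l$ such that $Y\subseteq P_l$, and $Y\subseteq P_i$ for all $i\Rightarrow l$.
\item If $\wt Y=2$, the set $Z(Y)$ of \emph{sealed} agents consists of those $k$ such that $P_l=Y$ and $l\in U(Y)$ whenever $l=k$ or $k\Rightarrow l$. If $\wt Y\neq2$, then $Z(Y)=\emptyset$.
\item Let $X,Y\subseteq B$ have weight at least $2$, and let $u\in B^*$. A \emph{$B$-link} from $X$ to $Y$ via $u$ is a $B$-short channel $\kappa$, with writer $i$ and reader $k$, such that
\[X\not\subseteq P_i,\qquad X^*uY^*\subseteq K_\kappa,\qquad k\notin Z(Y).\]
\item A \emph{relay} is a closed walk of one or more $B$-links, for an active $B$, whose sets and words together contain every letter of $B$.
\end{enumerate}
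\end{definition}

The sets of a relay are proper subsets of $B$ and are recordable, because each lies in one of the stars of its outgoing link. In particular $\wt B\geq3$.

\begin{theorem}\label{thm:main}
Let $J$ be a trusting logic whose constant specification is schematic, axiomatically appropriate and in \cc{P}. Then $J$-satisfiability is complete, under polynomial-time many-one reductions, for the class in the first row whose condition holds.
\begin{center}
\begin{tabular}{l@{\quad}p{0.62\linewidth}@{\quad}l}
\hline
(J5) & There is a relay. & \cc{2EXP}\\
(J4) & Some recordable set has weight at least $3$. & \cc{EXPSPACE}\\
(J3) & Some recordable set has weight at least $2$. & \cc{NEXP}\\
(J2) & Some active set has weight at least $3$. & \cc{EXP}\\
(J1) & Some active set has weight at least $2$; or $\wt\Sigma\geq3$ and some $L_i$ has two words of length at most $1$. & \cc{PSPACE}\\
 & None of the above. & $\Sigma_2^p$\\
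\hline
\end{tabular}
\end{center}
\end{theorem}

The upper bounds are Propositions~\ref{prp:easy} and~\ref{prp:norelay}. The lower bounds are Propositions~\ref{prp:lower} and~\ref{prp:relay}, together with \cite[Theorem 1]{NEXP}: satisfiability is $\Sigma_2^p$-hard for every logic of the family with a schematic, axiomatically appropriate constant specification.

\begin{proposition}
The row that applies can be computed from $([n],D,F,V,C)$ in polynomial time.
\end{proposition}
\begin{proof}
For (J1)--(J4) it suffices to inspect the sets $G_i$, $P_k$ and $P_k\cap P_l$. In a relay, shrink each set with more than three letters to three of them, keeping one that is outside $P_i$ for the writer $i$ of the outgoing link. Each letter of the old set, or of the link's word, gives a link via that single letter. So we may use sets of size at most three and one-letter words.

For given $B$, these links form a labelled graph of polynomial size. An edge can be tested by reachability: we look for a $B$-short channel, with suitable writer and reader, that passes through stars containing $X$, the letter, and $Y$, in this order. A relay for $B$ exists iff the edges within some strongly connected component carry all of $B$.

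For each $k\in S$, start with $B=P_k$. If a component carries a nonempty $B'\subsetneq B$, recurse with $B'$ on its vertices, as in \cite{EL}. No relay is missed, since a link for a subset of $B$ is a $B$-link. The recursion has depth at most $n$, and calls at the same depth have disjoint vertex sets.\qed
\end{proof}

\subsection{The Tableau Procedure}

Fix an input $\phi$, and let $N=|\phi|$ and $h=N(n+1)$. Subformulas are identified with their occurrences in $\phi$. ``Exponential'' means $2^{N^{O(1)}}$.

Consider a reduced word $w=a_1a_2\cdots$ whose positions $p=0,1,\dots$ carry \emph{labels} $\ell_p$, which are sets of signed subformulas $\sT\psi$, $\sF\psi$. Write $w[q,p]=a_{q+1}\cdots a_p$. An \emph{entry} is either a subformula $\jt{t}{i}\psi$, called \emph{basic}, or a \emph{record} $(i,Q)$, where $Q$ is a finite set of entries. A basic entry has size $1$. The size of $(i,Q)$ is $1$ plus the total size of $Q$. The entries that agent $k$ holds at $p$ are given by
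\begin{align}
\jt{t}{i}\psi\in E_k(p)&\iff \sT\jt{t}{i}\psi\in\ell_q\text{ and }w[q,p]\in T_{ik}\text{ for some }q\leq p,\notag\\
(i,Q)\in E_k(p)&\iff Q\subseteq E_i(q)\text{ and }w[q,p]\in K_{ik}\text{ for some }q\leq p.\label{eq:rec}
\end{align}
We call such a $q$ a \emph{witness}. Note that $E_l(p)\subseteq E_k(p)$ if $lC^*k$.

These sets can be updated locally. The set $E_k(p)$ consists of the \emph{inherited} entries, which are those of $E_l(p-1)$ for $lC^*k$ and $a_p\in P_l$, and the \emph{new} ones. The new ones are the $\jt{t}{i}\psi$ with $\sT\jt{t}{i}\psi\in\ell_p$ and $iC^*k$, and the $(i,Q)$ with $Q\subseteq E_i(p)$ and $K_{ik}\neq\emptyset$.

\begin{lemma}\label{lem:patterns}
For each subformula $\beta=\jt{t}{k}\psi$ there is a family $\mathcal Q(\beta)$ of sets of entries, each of total size at most $N$, with membership in \cc{NP}, such that:
\begin{enumerate}
\item If $w$ labels a path in a model on which the $\mathsf T$-formulas of the labels are true, and $E_k(p)$ includes a member of $\mathcal Q(\beta)$, then $\beta$ is true at $p$.
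\item Let the free frame be labelled, and let $\mathcal A$ be the least admissible evidence function with $\sigma\in\mathcal A_i(s,\chi)$ whenever $\sT\jt{s}{i}\chi$ labels $\sigma$. If $\sigma\in\mathcal A_k(t,\psi)$, then $E_k(\sigma)$ includes a member of $\mathcal Q(\beta)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Define $Q\rhd_k(s,\chi)$ by the following rules.
\begin{itemize}
\item $\{\jt{s}{i}\chi\}\rhd_k(s,\chi)$ for a basic entry $\jt{s}{i}\chi$.
\item $\emptyset\rhd_k(s,\chi)$ if $\jt{s}{i}\chi\in cl(\cs)$ and $iC^*k$.
\item If $Q\rhd_k(s,\chi'\to\chi)$ and $Q'\rhd_k(s',\chi')$, then $Q\cup Q'\rhd_k(s\cdot s',\chi)$.
\item If $Q\rhd_k(s,\chi)$, then $Q\rhd_k(s+s',\chi)$ and $Q\rhd_k(s'+s,\chi)$.
\item If $Q\rhd_i(s,\chi)$, then $\{(i,Q)\}\rhd_k(!s,\jt{s}{i}\chi)$.
\end{itemize}
Let $\mathcal Q(\beta)=\{Q\mid Q\rhd_k(t,\psi)\}$. The total size of $Q$ is at most $|t|$. Membership is in \cc{NP} by the usual algorithm for the $*$-calculus \cite{Kru,Jumps}: guess the shape of the derivation and the entries or schemes at its leaves, and unify. Claim 1 follows by induction on the derivation, using Lemma~\ref{lem:transport}. For claim 2, the sets $\{\sigma\mid Q\subseteq E_k(\sigma)\text{ for some }Q\rhd_k(s,\chi)\}$ form an admissible evidence function that contains the hypotheses.\qed
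\end{proof}

From now on we keep only entries of size at most $N$. There are exponentially many of them.

We present the tableau as a game, in which Builder chooses the labels and Spoiler chooses the letters. The formula $\sT\phi$ is \emph{required} at position $0$. At $p>0$, $\sT\psi$ is required if $\jt{t}{i}\psi\in E_l(p-1)$ and $a_p\in G_l$ for some $l$. Spoiler must choose $a_p$ so that the word stays reduced and some formula is required. Builder obtains $\ell_p$ from the required formulas by applying the following rules exhaustively:
\[
\frac{\sT\psi\to\chi}{\sF\psi\ \mid\ \sT\chi}\qquad\quad
\frac{\sF\psi\to\chi}{\sT\psi,\ \sF\chi}\qquad\quad
\frac{\sT\jt{t}{i}\psi}{\sT\psi}
\]
The first rule is her choice. The third applies if $i\in R$ or if $a_p$ is a transitive letter in $G_i$. The label must not contain $\sT\bot$ or the same formula with both signs, and it must satisfy:
\begin{equation}\label{eq:test}
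\text{if }\beta=\jt{t}{k}\psi\text{ and }\sF\beta\in\ell_p,\text{ then }E_k(p)\text{ includes no member of }\mathcal Q(\beta).
\end{equation}
A player who cannot move loses, and Builder wins infinite plays.

\begin{proposition}\label{prp:game}
$\phi$ is satisfiable iff Builder has a winning strategy.
\end{proposition}
\begin{proof}
Given a model of $\phi$, Builder follows a path in it and keeps all her signed formulas correct. The required formulas are true by Lemma~\ref{lem:transport}, and (\ref{eq:test}) holds by Lemma~\ref{lem:patterns}. Only the third rule for a transitive letter $a$ needs care (compare \cite{Diamond}). Among the $R_a$-successors of the current world, choose $\sigma$ so that the set of subformulas true at all $R_a$-successors of $\sigma$ is maximal. Move to an $R_a$-successor $\sigma'$ of $\sigma$. By transitivity, $\sigma'$ is a successor of the current world and has the same set. If $\sigma'\models\jt{t}{i}\psi$ and $a\in G_i$, then $\psi$ is in this set, so $\sigma'\models\psi$.

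Conversely, a winning strategy labels part of the free frame. Give the other worlds empty labels. Take the evidence function of Lemma~\ref{lem:patterns}(2), and make a variable true where it is signed $\mathsf T$. We show by induction that all signed formulas are correct. For $\sF\jt{t}{k}\psi$, use (\ref{eq:test}). Let $\sT\jt{t}{i}\psi$ label $\sigma$, let $w\in L_i$, and write $\sigma\circ w=\sigma v$. If $v$ is empty, the third rule applies at $\sigma$. Otherwise $v$ arises from $w$ by deleting letters other than the last, so $v\in L_i$ by (\ref{eq:L}). Then $\sT\psi$ is required after every nonempty prefix of $v$, and so it labels $\sigma v$.\qed
\end{proof}

\begin{lemma}\label{lem:pieces}
The word of a finite play is a concatenation of at most $h$ \emph{pieces}, each a single letter or a word over an active set.
\end{lemma}
\begin{proof}
Trace a formula of the last label back to $\phi$. This cuts the word into at most $N$ factors, each in some $L_i$. A word of $L_i$ has at most $n+1$ pieces.\qed
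\end{proof}

The \emph{state} at $p$ consists of the last two letters and the sets $E_k(p)$. It determines the legal moves and their outcomes. Some states have short descriptions. The \emph{summary} of a set $\Pi$ of positions lists, in order, the basic entries of all $E_k(q)$ for $q\in\Pi$. For $q\leq q'$ in $\Pi$ it also lists the pairs $(i,k)$ with $w[q,q']\in K_{ik}$. For a set $\mathcal K$ of channels, let $\Pi(p,\mathcal K)$ consist of $p$ and of all $q<p$ such that
\[w[q,p]\in K_\kappa\quad\text{and}\quad a_{q+1}\notin P_i\]
for some $\kappa\in\mathcal K$ of length at most $N$ with writer $i$.

\begin{lemma}\label{lem:summary}
Let $\mathcal K$ be the set of all channels. Membership of an entry in $E_k(p)$ can be decided in polynomial time from the summary of $\Pi=\Pi(p,\mathcal K)$.
\end{lemma}
\begin{proof}
Evaluate (\ref{eq:rec}) by dynamic programming, trying only witnesses in $\Pi$. After $r$ levels of recursion we ask whether an entry of size at most $N-r$ is in $E_l(q)$, where $w[q,p]\in K_\kappa$ for a channel $\kappa$ of length $r$ with writer $l$. Suppose that a record $(i,Q)$ is there, and let $q'$ be its last witness. Either $q'=q$ or $a_{q'+1}\notin P_i$, since otherwise $q'+1$ would be a witness. Prefixing $i$ to $\kappa$ shows that $q'\in\Pi$.\qed
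\end{proof}

\begin{proposition}\label{prp:easy}
$J$-satisfiability is in \cc{2EXP}. It is in \cc{EXP} if (J3) fails, in \cc{PSPACE} if (J2) and (J3) fail, and in $\Sigma_2^p$ if (J1) fails.
\end{proposition}
\begin{proof}
The game is a safety game on doubly exponentially many states, which gives the first claim.

Suppose that (J3) fails. Let $w[q,p]\in K_\kappa$ in a play, where $\kappa$ has length at most $N$ and writer $i$. Cut $w[q,p]$ both along the stars of $K_\kappa$ and along the pieces. Each of the at most $2h$ factors has length at most $1$, or has an active alphabet of weight at least $2$ inside some $P_l$ with $i\Rightarrow l$. Such an alphabet is not recordable, so it lies inside $P_i$. Hence $w[q,p]$ has at most $2h$ letters outside $P_i$, and the set $\Pi$ of Lemma~\ref{lem:summary} has at most $2hn+1$ elements. So only exponentially many states are reachable, and the game is solved in \cc{EXP}.

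Suppose that (J2) fails too. Call the move $a_p$ regular if $a_p=a_{p-2}$. Within a piece all moves after the second are regular, so a play has at most $2h$ irregular moves. If Spoiler can win, he can win within exponentially many rounds. We guess a strategy for Builder up to that depth. At each node we treat the irregular moves by recursive calls, and then replace the node by its regular successor, if it has one. The stack holds at most $2h+1$ states and counters. Each state is stored as a guessed summary, which is checked against the previous state by running through all entries. This takes nondeterministic polynomial space.

Finally, suppose that (J1) fails. Plays then have length at most $h$. If $\wt\Sigma\leq2$, a strategy has at most $2h+1$ nodes. Otherwise each $L_i$ is contained in $\{\eps\}$, or is $\{a\}$, or is contained in $a^+$ for a transitive $a$. By induction from $\phi$ downwards, each subformula occurrence labels at most one node, so a strategy has at most $N$ nodes. In both cases we guess the strategy and check (\ref{eq:test}) with an \cc{NP} oracle.\qed
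\end{proof}

\subsection{A Tableau with Forecasts}

The two remaining upper bounds concern logics with records but without a relay. We first remove the records of sealed agents from the state.

Let $w[o,p]\in Y^*$, let $l\in U(Y)$, and let $K_{il}\neq\emptyset$. Then $i\in U(Y)$, and
\[(i,Q)\in E_l(p)\iff (i,Q)\in E_l(o)\ \text{ or }\ Q\subseteq E_i(p).\]
Indeed, a witness $q\leq o$ is also a witness at $o$, and both $E_i$ and $E_l$ only grow after $o$. Let $b(p)$ be the tuple of the sets of basic entries that the agents of $U(Y)$ hold at $p$. The equivalence gives, by recursion on entries,
\begin{equation}\label{eq:ext}
(E_l(p))_{l\in U(Y)}=\mathrm{ext}_o(b(p)),
\end{equation}
where $\mathrm{ext}_o$ is a monotone function that depends only on $Y$ and the state at $o$.

Put $Y_p=\{a_{p-1},a_p\}$ and $Z_p=Z(Y_p)$; both are empty for $p<2$. A \emph{line} is a maximal interval of positions on which $Y_p$ is a fixed set $Y$ of weight $2$. We modify the game as follows. At the first position $o$ of a line, after choosing her label, Builder announces a \emph{forecast} $\tau$. This is a partial map from subformulas $\beta=\jt{t}{k}\psi$ with $k\in Z(Y)$ to tuples of sets of basic entries. The $k$-th component of $\mathrm{ext}_o(\tau(\beta))$ must include no member of $\mathcal Q(\beta)$. At later positions of the line, condition (\ref{eq:test}) for these $\beta$ is replaced by
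\[\text{if }\sF\beta\in\ell_p,\text{ then }\tau(\beta)\text{ is defined and }b(p)\subseteq\tau(\beta).\]
By (\ref{eq:ext}), the new condition implies the old one. Conversely, fix a winning strategy for the old game. A line can be continued in only one way, and $b(p)$ grows along it. So Builder can let $\tau(\beta)$ be the largest $b(p)$ at which her strategy will use $\sF\beta$ on the line. The two games therefore have the same winner.

The \emph{signature} at $p$ consists of the last two letters, the current forecast if any, the basic entries of all $E_k(p)$, and, for every $k\notin Z_p$, the sets $E_k(p)$ and
\[E'_k(p)=\bigcup\{E_l(p)\mid lC^*k,\ Y_p\subseteq P_l\}.\]

\begin{lemma}\label{lem:signature}
In the game with forecasts, the signature determines the legal moves and the signatures that result from them.
\end{lemma}
\begin{proof}
The basic entries determine the required formulas, and with the new label they determine the next basic entries. If $Z_p=\emptyset$ or $a_{p+1}\notin Y_p$, nothing is inherited from a sealed agent, so the whole next state is determined.

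Otherwise the line continues. Let $k\notin Z_p$. The entries that $k$ inherits are those of $E'_k(p)$ and of certain $E_l(p)$ with $l\notin Z_p$. The inherited part of $E'_k(p+1)$ is $E'_k(p)$. The new records in both sets come from agents $i\Rightarrow k$, and these are not sealed because $Z_p$ is closed under $\Rightarrow$. So the next signature is determined, by recursion on entries. It suffices for checking both (\ref{eq:test}) and the forecast.\qed
\end{proof}

For nonempty $X$, an \emph{$X$-arch} is a word over $X$ that contains every letter of $X$ (compare \cite{Heb}). Every word over $X$ factors greedily into shortest arches and a remainder. The remainder, and each of these arches without its last letter, is over a proper subset of $X$. We will use the following pigeonhole fact.
\begin{quote}
$(\dagger)$ If a word in a product of at most $r$ stars contains $r$ disjoint $X$-arches, then one of them lies within a single star, which therefore contains $X^*$.
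\end{quote}
In particular, if $\kappa$ is $X$-short and has length at most $N$, no word of $K_\kappa$ contains $h$ disjoint $X$-arches.

Let $m=(2^n+2)(h+1)$. An \emph{$X$-block} is a factor of $w$ that is a concatenation of $m$ $X$-arches. As $w$ is reduced, this forces $\wt X\geq2$. A position strictly inside the block is \emph{deep} if the first $h$ arches end at or before it. A position $p$ \emph{sees} an $X$-block $w[q,q']$, $q'\leq p$, through a channel $\kappa$ with writer $i$ if $\kappa$ has length at most $N$, $X\not\subseteq P_i$, and $w[q,p]\in K_\kappa$. It is a \emph{$B$-bottleneck} if it sees no block through a $B$-short channel whose reader is outside $Z_p$.

\begin{lemma}\label{lem:bottleneck}
If there is no relay and $B$ is active, then every $B$-block has a deep position that is a $B$-bottleneck.
\end{lemma}
\begin{proof}
We use induction on $|B|$. Suppose that a $B$-block has no such position. Let $p_0$ be its last deep position.

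Given a deep $p_j$, it sees an $X_{j+1}$-block, starting at some $q$, through a $B$-short channel $\kappa_{j+1}$ with reader outside $Z_{p_j}$. By $(\dagger)$, $w[q,p_j]$ contains fewer than $h$ disjoint $B$-arches. So it lies within the $B$-block, and $X_{j+1}\subsetneq B$. By induction, choose an $X_{j+1}$-bottleneck $p_{j+1}<p_j$ that is deep in the $X_{j+1}$-block. Continue as long as $p_{j+1}$ is deep in the $B$-block.

Let $j\geq1$, and write $X=X_{j+1}$, $Y=X_j$ and $\kappa=\kappa_{j+1}$. We claim that $\kappa$ is a $B$-link from $X$ to $Y$ via some $u$, where $X$, $u$ and $Y$ together contain all letters of $w[q,p_j]$. Its reader is outside $Z(Y)$, since either $Y=Y_{p_j}$ or $\wt Y\geq3$. It remains to find $u$.

\emph{Case 1: $w[q,p_j]$ has a letter outside $Y$.} Such letters precede the $Y$-block, so $w[q,p_j]$ contains the first $h$ arches of the $Y$-block. Moreover, one such letter lies in the last arch of the $X$-block (if $X\not\subseteq Y$) or after the $X$-block (if $X\subseteq Y$). So the first $h$ arches of the $X$-block precede the $Y$-block. Factor $w[q,p_j]$ along the stars of $K_\kappa$. By $(\dagger)$, one of these $X$-arches lies within a star, and so does one of these $Y$-arches. Let $u$ be the word between the two.

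\emph{Case 2: $w[q,p_j]\in Y^*$.} Then $X\subseteq Y$. Since $p_j$ is a $Y$-bottleneck, $\kappa=(i_0,\dots,i_r)$ is not $Y$-short. We have $Y\not\subseteq P_{i_0}$, and $P_{i_e}^*\subseteq K_{i_{e-1}i_e}$ for $e\geq1$. So the language of some step contains $Y^*$, and we can take $u=\eps$. This proves the claim.

Count the arches of the $B$-block that end at or before $p_j$. This number starts at $m-1$, falls by at most $h$ at each step, and ends below $h$. By the choice of $m$ we can select $2^n+1$ indices $j\geq1$ whose positions are pairwise separated by a whole $B$-arch. Two of them have the same set $X_j$. The links between these two form a relay, a contradiction.\qed
\end{proof}

Fix $B$. Call $l$ a \emph{keeper} if $B\subseteq P_l$, and call the tuple of the keepers' sets $E_l(p)$ the \emph{store}. Along a word over $B$ the store only grows. A $B$-block is \emph{quiet} if the store is constant on it.

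\begin{lemma}\label{lem:quiet}
At a deep $B$-bottleneck $p$ of a quiet $B$-block, the signature is determined by the store and polynomially many further bits.
\end{lemma}
\begin{proof}
Let $\mathcal K$ consist of the $B$-short channels with reader outside $Z_p$, and let $\Pi=\Pi(p,\mathcal K)$. Suppose that $w[q,p]\in K_\kappa$, where $\kappa\in\mathcal K$ has length at most $N$ and writer $i$. Then $w[q,p]$ contains no $X$-block with $X\not\subseteq P_i$. A word with this property over $s$ letters has fewer than $m^s$ occurrences of letters outside $P_i$, by the greedy factorization and induction on $s$. So $|\Pi|\leq nm^n+1$. The further bits are the summary of $\Pi$, the forecast and the last two letters.

To decide membership in $E_k(p)$ for $k\notin Z_p$, proceed as in Lemma~\ref{lem:summary}, but recurse only along $B$-short steps. For these the last witness is in $\Pi$. We may also reach a question $(i,Q)\in E_l(q)$ where $K_{il}\neq\emptyset$ and the step $(i,l)$ is not $B$-short. We claim that the answer is yes iff
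\begin{enumerate}
\item[(a)] some keeper $l'$ with $l'C^*l$ holds $(i,Q)$ in the store, or
\item[(b)] $i$ is a keeper and holds all of $Q$ in the store.
\end{enumerate}
At most $N-1$ short steps lead from $q$ to $p$. So by $(\dagger)$, $q$ lies in the block, after at least $h-(N-1)n-1\geq n$ of its arches. Hence (a) and (b) are each sufficient. Conversely, let $q'$ be a witness. If $q'$ precedes the block, one of these $n$ arches lies within a star $P_{l'}^*$ of $K_{il}$, which gives (a). If $q'$ is in the block and $i$ is a keeper, we have (b). Otherwise $B^*\subseteq K_{il}$, so there is a keeper $l'$ with $K_{il'}\neq\emptyset$ and $l'C^*l$. It holds $(i,Q)$ at $q'$, which gives (a).

It remains to decide whether $(i,Q)\in E'_k(p)$. If the step $(i,k)$ is $B$-short, we can evaluate membership in each $E_l(p)$ with $lC^*k$. Indeed $K_{il}\subseteq K_{ik}$, so the last witness is again in $\Pi$. If the step is not $B$-short, use the claim with $l=k$. Under (a) the record is in $E'_k(p)$, as $Y_p\subseteq B$. Under (b) it is held by exactly those $l$ with $K_{il}\neq\emptyset$. Under neither is it in $E_k(p)$, which includes $E'_k(p)$.\qed
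\end{proof}

\begin{proposition}\label{prp:norelay}
If (J5) fails, $J$-satisfiability is in \cc{EXPSPACE}. If (J4) fails too, it is in \cc{NEXP}.
\end{proposition}
\begin{proof}
We first show that a segment of a play with pairwise distinct signatures has at most exponential length. By Lemma~\ref{lem:pieces} we may assume that it is over an active set $B$, and we use induction on $|B|$. Factor the segment greedily. The arches and the remainder have exponential length by induction. Group the arches into blocks. The store grows at most exponentially many times, so it takes exponentially many values, and all but exponentially many blocks are quiet. By Lemmas~\ref{lem:bottleneck} and~\ref{lem:quiet}, there are also only exponentially many quiet blocks.

By Lemma~\ref{lem:signature}, the game is a safety game on signatures. If Spoiler wins, he can do so without repeating a signature, hence within exponentially many rounds. So the game is decided in alternating exponential time, which is \cc{EXPSPACE} \cite{CKS}.

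Now suppose that (J4) fails too, and that Builder wins. Fix a winning strategy that depends only on the signature and Spoiler's letter. We show that only exponentially many signatures are reachable under it. By Lemma~\ref{lem:pieces}, it suffices to bound the number reachable from the end $o$ of a fixed play by words over an active set $B$. We use induction on $|B|$ again.

If $\wt B\leq2$, these signatures form at most two sequences. Each is periodic from its first repetition, so the bound follows from the first paragraph.

If $\wt B\geq3$, then $B$ is not recordable, so every keeper is in $U(B)$. By (\ref{eq:ext}), the store has at most $2^{nN}$ values over all continuations, and it changes at most $nN$ times along each. So any $nN+1$ consecutive blocks include a quiet one. Every signature in question is therefore reached from $o$, or from one of exponentially many bottleneck signatures, by polynomially many greedy arches and a remainder. Such a word is a concatenation of polynomially many words over proper subsets of $B$. The induction hypothesis now gives an exponential bound.

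The algorithm guesses an exponential-size tree of legal plays. It checks that each node either has an answer to every move of Spoiler, or shares its signature with a node that does. By Lemma~\ref{lem:signature}, such a tree exists iff Builder wins.\qed
\end{proof}

\section{Complexity Jumps}\label{sec:jumps}

\subsection{Registers and Processes}

Reserve a justification variable $x_0$. Write $\Box_i\psi$ for $\jt{x_0}{i}\psi$, and $\Box_w$ for the sequence of boxes along $w$.

A \emph{register} of width $d\geq1$ consists of a \emph{data channel} and a \emph{query channel} with a common reader $k$. Each of the two channels, say $(i_0,\dots,i_r)$, has its own justification variables $x_1,\dots,x_d,y_0,\dots,y_r$ and propositional variables $\mathsf b_\nu^0,\mathsf b_\nu^1$ for $\nu\leq d$. For $v\in\{0,1\}^d$ and $e\leq r$, let
\[\mathrm{put}(v)=\bigwedge_{\nu\leq d}\jt{x_\nu}{i_0}\mathsf b_\nu^{v_\nu},\qquad \mathrm{key}_e=\jt{y_e}{i_e}\top .\]
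Suppose that such formulas are \emph{asserted} at some positions of a path $w$. A formula $\jt{s}{i}\psi$ is \emph{in force} at $p$ if it is asserted at some $q\leq p$ with $w[q,p]\in P_i^*$. The value $v$ \emph{arrives} at $p$ on the channel if there are $p_0\leq\dots\leq p_r=p$ such that each conjunct of $\mathrm{put}(v)$ is in force at $p_0$, each $\mathrm{key}_e$ is in force at $p_e$, and $w[p_{e-1},p_e]\in K_{i_{e-1}i_e}$ for $1\leq e\leq r$.

The next lemma provides a conjunction $\mathrm{cmp}$ of further assertions, with fresh variables $z_\nu$ and $\mathsf g_\nu$. An \emph{intended model} is a model on the free frame in which all variables $\mathsf b,\mathsf g$ are true everywhere. Its evidence function is the least one that makes $x_0$ evidence for everything and provides evidence for the asserted conjuncts of put, key and cmp. In such a model these assertions are true, and $\Box_w\psi$ holds at $\sigma$ iff $\psi$ holds at $\sigma\circ w$.

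\begin{lemma}\label{lem:register}
For fixed channels, one can compute formulas $\mathrm{cmp}$ and $\mathrm{hit}$ in time polynomial in $d$ such that:
\begin{enumerate}
\item On a path in any model where the assertions are true, if $\mathrm{cmp}$ holds at $p$ and the same value arrives at $p$ on both channels, then $\mathrm{hit}$ holds at $p$.
\item In an intended model, $\mathrm{hit}$ holds only where some value arrives on both channels.
\end{enumerate}
\end{lemma}
\begin{proof}
Application associates to the left, and the $\xi$'s are propositional variables. Let $c_0$ internalize $\xi_1\to\dots\to\xi_d\to\top\to\bigwedge_\nu\xi_\nu$ for $i_0$. For $e\geq1$, let $c_e$ internalize $\xi\to\top\to\xi$ for $i_e$. Define
\begin{align*}
s_0&=c_0\cdot x_1\cdots x_d\cdot y_0, & s_{e+1}&=c_{e+1}\cdot{!s_e}\cdot y_{e+1},\\
\chi_0&=\textstyle\bigwedge_\nu\xi_\nu, & \chi_{e+1}&=\jt{s_e}{i_e}\chi_e,\\
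\pi_{\nu,0}&=\xi_\nu, & \pi_{\nu,e+1}&=\jt{[c_{\nu,e}\cdot s_e]}{i_e}\pi_{\nu,e}.
\end{align*}
Here $c_{\nu,e}$ internalizes $\chi_e\to\pi_{\nu,e}$ for $i_e$; this implication is a theorem by induction on $e$. Let $\pi_\nu^b$ be $\pi_{\nu,r}$ with $\mathsf b_\nu^b$ in place of $\xi_\nu$. Use primes for the query channel. Let $c$ internalize for $k$ the theorem
\[\chi_r\to\chi'_{r'}\to(\pi_{1,r}\wedge\pi'_{1,r'}\to\mathsf g_1)\to\dots\to(\pi_{d,r}\wedge\pi'_{d,r'}\to\mathsf g_d)\to\textstyle\bigwedge_\nu\mathsf g_\nu,\]
and put
\[\mathrm{cmp}=\bigwedge_{\nu,b}\jt{z_\nu}{k}(\pi_\nu^b\wedge\pi_\nu'^{\,b}\to\mathsf g_\nu),\qquad
\mathrm{hit}=\jt{[c\cdot s_r\cdot s'_{r'}\cdot z_1\cdots z_d]}{k}\bigwedge_\nu\mathsf g_\nu .\]
All the internalized theorems have polynomial tree-like proofs, since $r$ and $r'$ are constants. If $v$ arrives, Lemma~\ref{lem:transport} makes $\jt{s_e}{i_e}\chi_e$ true at $p_e$, with $\mathsf b_\nu^{v_\nu}$ in place of $\xi_\nu$. This proves 1.

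For 2, fix a $*$-derivation of the evidence for $\mathrm{hit}$. Each variable occurs once in its term. So the derivation uses one hypothesis for each $x_\nu$, $x'_\nu$ and $z_\nu$, and these define bits $v_\nu$, $v'_\nu$ and $b_\nu$. For $e<r$, the term $!s_e$ is introduced by verification from some $p_e\ {*_{j_e}}(s_e,\psi_e)$. Let $\psi_r$ be the formula derived for $s_r$. Variable-free terms receive only theorems. Hence, in $J$, $\psi_0$ follows from the $\mathsf b_\nu^{v_\nu}$, and $\psi_{e+1}$ follows from $\jt{s_e}{j_e}\psi_e$. Likewise $\bigwedge_\nu\mathsf g_\nu$ follows from $\psi_r$, $\psi'_{r'}$ and the $d$ implications used.

Consider the model with one reflexive world whose evidence function is generated by the $*_{j_e}(s_e,\psi_e)$, $e<r$, and their primed versions. Among the variables $\mathsf b$, make exactly the $\mathsf b_\nu^{v_\nu}$ and $\mathsf b_\nu'^{\,v'_\nu}$ true. Give $\mathsf g_\nu$ the truth value of $\pi_\nu^{b_\nu}\wedge\pi_\nu'^{\,b_\nu}$. By soundness, all $\psi_e$ and $\psi'_e$ are true, and then so are all $\mathsf g_\nu$. By reflexivity, the formulas nested in $\pi_\nu^{b_\nu}$ and $\pi_\nu'^{\,b_\nu}$ are true. So $v_\nu=b_\nu=v'_\nu$.

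Moreover, for $e<r$, agent $i_e$ has evidence with term $c_{\nu,e}\cdot s_e$ in this model, and hence with term $s_e$. Here $y_e$ is evidence for nothing. So the evidence $s_e$ comes from its generator by conversions, and $j_eC^*i_e$. In the original derivation, $y_e$ was asserted only for $i_e$, so $i_eC^*j_e$. By antisymmetry, $j_e=i_e$. For the same reason, $y_e$ reaches $p_e$, and the $x_\nu$ reach $p_0$, without changing agent. This holds for $y_r$ too, with $p_r$ the world of the conclusion. The conversions and distributions between $p_e$ and $p_{e+1}$ give $w[p_e,p_{e+1}]\in K_{i_ei_{e+1}}$. So $v$ arrives on the data channel, and likewise on the query channel.\qed
\end{proof}

A \emph{process} is a program whose configurations have polynomially many bits. In a configuration it guesses polynomially many bits. Then, in polynomial time, it rejects, or decides which formulas to assert and which successors to \emph{launch}. It may assert conjuncts of put, keys, and $\neg\mathrm{hit}$, for a fixed number of registers. A successor is a configuration together with a word from a fixed finite set, with at most one successor per word. The formulas cmp and designated keys are \emph{permanent}: they are asserted at all worlds.

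A process is described by a formula $\Gamma$ of polynomial size. It has variables for the configuration, the guesses and the gates of a circuit for one step, and a variable $\mathsf{on}$. It states the permanent assertions. It also states that if $\mathsf{on}$ holds, then the gates are correct, the step does not reject, and the chosen assertions hold. Under the same guard, it states for each launched word $u$ that $\Box_u\mathsf{on}$ holds, and that $\Box_u\lambda$ holds for each literal $\lambda$ of the successor configuration.

Suppose that all paths of the process are over a set $B\subseteq P_k$, $k\in S$, except possibly for their last letter. Let $\mathrm{Init}$ state $\mathsf{on}$ and the initial configuration, let $\Gamma^+=\Gamma\wedge\bigwedge_{a\in\Sigma}\Box_a\Gamma$, and let
\[\Phi=\mathrm{Init}\wedge\Gamma^+\wedge\Box_k\Gamma^+ .\]
Since $B^+\subseteq L_k$ and the letters are serial, every model of $\Phi$ contains a run of the process that never rejects and whose assertions are true. Conversely, take a run that never rejects and place it in the free frame. Suppose that the successors of each node go to pairwise incomparable proper extensions of it, and that no value arrives on both channels where $\neg\mathrm{hit}$ is asserted. Make $\mathsf{on}$ false off the run. By Lemma~\ref{lem:register}, $\Gamma$ holds everywhere in the resulting intended model, so $\Phi$ is satisfiable.

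A process \emph{writes} bit $b$ at an address by putting the pair (address, $b$) on the data channel. It \emph{reads} the address by guessing $b$, putting (address, $1-b$) on the query channel, and asserting $\neg\mathrm{hit}$. If the written value and the query both arrive, the guess must be correct.

\subsection{Lower Bounds}

For $\wt X\geq2$, let $\bar X$ be a list of the letters of $X$, written twice. Launching $\bar X$ extends any reduced word by an $X$-arch. If $\wt X\geq3$ and $a,b\in X$ are distinct, there is an $e\in X$ with $ea$ and $eb$ reduced: take a third letter or a non-transitive one. We call $(ea,eb)$ a \emph{fork}. Its two words always lead to incomparable proper extensions. We use the alternating characterizations of complexity classes from \cite{CKS}.

\begin{proposition}\label{prp:lower}
Conditions (J1), (J2), (J3) and (J4) imply hardness for \cc{PSPACE}, \cc{EXP}, \cc{NEXP} and \cc{EXPSPACE}, respectively.
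\end{proposition}
\begin{proof}
The first two claims need no registers (compare \cite{Diamond}). If $X$ is active and $\wt X\geq2$, a process simulates a polynomial-space machine, launching $\bar X$ at each step. If $\wt X\geq3$, forks provide universal moves.

In the other case of (J1), $L_i$ contains a letter $a$ and another word $b$ of length at most $1$. If $b$ is a letter, take a fork $(ea,eb)$ and $f=\eps$. If $b=\eps$, take a letter $f\neq a$ and a fork $(ea,ef)$. In both cases $eaf$ and $ebf$ lead to incomparable extensions, and $\Box_e\Box_i\Box_f$ reaches both. Use them to simulate an alternating machine with polynomial running time $t$, replacing $\Phi$ by $\mathrm{Init}\wedge\bigwedge_{j\leq t}(\Box_e\Box_i\Box_f)^j\Gamma$.

Now let $X$ be recordable, with $\wt X\geq2$. There is a channel $\kappa$ with $X^*\subseteq K_\kappa$ whose writer $i$ has $X\not\subseteq P_i$. Use one register with $\kappa$ as both channels, and make all keys permanent. Let every launched word end with $\bar X$. Every value that is put then arrives at all later nodes. No other value arrives in the intended model: any two nodes on a path of the run are separated by a letter outside $P_i$, so the conjuncts in force at one position come from one node. If each address is written once on a path, and read only afterwards, correct guesses never cause a hit.

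The process thus has exponentially many write-once bits. It can fill in the computation table of an exponential-time machine, reading for each bit the constantly many bits of the previous row on which it depends. It guesses the existential moves. If $\wt X\geq3$, it can also make universal moves by forks.\qed
\end{proof}

\begin{proposition}\label{prp:relay}
If there is a relay, $J$-satisfiability is \cc{2EXP}-hard.
\end{proposition}
\begin{proof}
Let the relay consist of $B$-links $\kappa_t$ from $X_t$ to $X_{t+1}$ via $u_t$, with indices modulo $\mu$. We may discard the links with $X_t=X_{t+1}$ and $u_t\in X_t^*$. Some link remains, since $X_t\neq B$.

We simulate an exponential-space machine whose binary existential and universal moves alternate, and whose halting configurations repeat forever. Stage $t$ of the process handles the $t$-th configuration. Write $X=X_t$. The \emph{main part} of the stage moves along $\bar X$, guesses the configuration bit by bit, and writes it into two registers. The first will be read in stage $t$, and the second in stage $t+1$.

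Let $\sigma$ be the last node of the main part, and let $u=u_t\bar X_{t+1}^{\,n}$. Then $\sigma\circ u$ is not a prefix of $\sigma\bar X^\omega$. Indeed, the added part has a letter outside $X$, or has $n$ consecutive letters that miss a letter of $X$. So the words
\[u,\qquad \bar X^{|u|}u,\qquad \bar X^{2|u|}\]
lead from $\sigma$ to pairwise incomparable nodes. The first two start stage $t+1$, for the two moves of the machine. The process launches both at a universal step, and guesses one at an existential step.

The third word starts the \emph{side part} of stage $t$, which continues along $\bar X$. It reads each bit of the current configuration, and the bits of the previous one on which that bit depends. It checks the transition, or the initial configuration if $t=0$. It rejects if a check fails or if the machine's state is rejecting. Otherwise it stops.

We now specify the registers read in the side part. The data channel of each begins with a link $\kappa=(i_0,\dots,i_r)$, namely $\kappa_t$ for the current configuration and $\kappa_{t-1}$ for the previous one. In both cases the words from the writing nodes to the side part lie in $K_\kappa$. Also $i_r\notin Z(X)$. For $\kappa_{t-1}$ this is part of the definition of a link, and for $\kappa_t$ it follows from $X\not\subseteq P_{i_0}$. So there is an agent $l$, with $l=i_r$ or $i_r\Rightarrow l$, for which one of the following holds.
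\begin{enumerate}
\item[(i)] Some channel, possibly of length $0$, has reader $l$ and a writer $i'$ with $X\not\subseteq P_{i'}$. We take it as the query channel, and query at the nodes of the side part.
\item[(ii)] $X\subseteq P_l$ and $\wt{P_l}\geq3$. We take $(l)$ as the query channel, and make each query at a separate leaf branching off the side part. The leaf is reached by a letter of $P_l\setminus X$, or, if $P_l=X$, by a word of a fork that leaves the path of the side part.
\end{enumerate}
Extend $\kappa$ to a data channel with reader $l$. Its keys of index at least $r$ are asserted only at the nodes of side parts that read the register. All other keys are permanent.

Every written value arrives where it is queried; in case (ii), note that the leaf is reached by a word in $P_l^*$. So in any model of $\Phi$ all reads are correct, and the machine accepts.

Conversely, suppose that the machine accepts, and take the run with correct guesses. Consider a value that arrives on a data channel at a query of stage $t$. Its position $p_r$ lies in the side part of stage $t$ or on a leaf's branch, because no other side part lies above the query. Its conjuncts were asserted at nodes joined to $p_r$ by words in $P_{i_0}^*K_\kappa$. No star of this language contains $B^*$, and any $\mu$ consecutive stages contain a $B$-arch. By $(\dagger)$, these nodes are at most a constant number of stages back. We reuse the registers with a period that is a multiple of $\mu$ and exceeds this constant. Then the conjuncts come from the intended stage. They come from a single node, since consecutive writing nodes are separated by a letter outside $P_{i_0}$. So the value is a correct pair (address, bit).

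A value that arrives on the query channel also comes from a single query of the same side part. In case (i) this is because $X\not\subseteq P_{i'}$, and in case (ii) there is only one query on the path. So that value is an incorrect pair. Hence there is no hit, and $\Phi$ is satisfiable.\qed
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\subsection{Specific Logics}

The following logics are trusting. All have $F=\emptyset$, and we write $ij$ for the pair $(i,j)$. The logic $\mathcal J_2$ is from \cite{Jumps}.
\begin{center}
\begin{tabular}{c@{\quad}l@{\quad}l@{\quad}l@{\quad}l}
 & $D$ & $C$ & $V$ & complete for\\ \hline
$\mathcal H_2$ & $1$ & $21$ & $22$ & \cc{PSPACE}\\
$\mathcal J_2$ & $1,2$ & $31,32$ & $33$ & \cc{EXP}\\
$\mathcal H_3$ & $1$ & $21$ & $22,13,31$ & \cc{NEXP}\\
$\mathcal H_4$ & $1,2$ & $31,32$ & $33,14,43$ & \cc{EXPSPACE}\\
$\mathcal H_5$ & $1,2$ & $31,32$ & $33,41,52,45,54$ & \cc{2EXP}\\
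$\mathcal H_7$ & $1,2$ & $31,32,56,67$ & $33,45,51,62,71$ & \cc{2EXP}
\end{tabular}
\end{center}
In each of them $\Sigma=D$ is active and has no transitive letter. The first two have no recordable set. In $\mathcal H_3$ and $\mathcal H_4$, $\Sigma$ is recordable with writer $1$; the next proof excludes the higher rows. In $\mathcal H_5$, the channels $(5,4,5)$ and $(4,5,4)$ have languages $1^*2^*$ and $2^*1^*$, and form a relay between $\{1\}$ and $\{2\}$. In $\mathcal H_7$, the channel $(4,7)$ has language $1^*2^*1^*$ and serves as both links.

\begin{corollary}
For constant specifications as in Theorem~\ref{thm:main}, the hardest trusting logics with $1$, $2$, $3$, $4$, and at least $5$ agents are complete for $\Sigma_2^p$, \cc{PSPACE}, \cc{NEXP}, \cc{EXPSPACE}, and \cc{2EXP}, respectively. A trusting logic in which all agents are consistent is in \cc{EXP}.
\end{corollary}
\begin{proof}
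A letter $a$ has $\wt{P_a}\leq1$. So an active set of weight at least $2$ needs an agent in $S\setminus\Sigma$. Weight at least $3$ needs two letters. If $K_{il}\neq\emptyset$ and $l\in S$, then $P_l\subseteq G_l\subseteq P_i$, so a recordable set needs an agent outside $S$. Hence (J1) needs two agents, (J2) and (J3) need three, and (J4) and (J5) need four.

Suppose that four agents give a relay. They are two letters $a,b$, an agent $k\in S$ with $P_k=B=\{a,b\}$, and an agent $l\notin S$. No star of a $B$-short channel belongs to $k$. So all sets of the relay equal $P_l$, say $P_l=\{a\}$ with $a$ not transitive. Some link $\kappa$ then has $aba\in K_\kappa$. This requires a $(V\cup C)$-path from $l$ to $b$ that avoids $k$. But $lCb$ contradicts $l\notin S$, and $lVb$ contradicts $b\notin P_l$. There is no edge from $a$ to $b$ either, since $a$ is a letter of a trusting logic. The logics in the table give the lower bounds.\qed
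\end{proof}

\begin{corollary}\label{cor:size}
Let $J$ be as in Theorem~\ref{thm:main} and satisfy (J4), as $\mathcal H_4$ does. For every $d$ there is a satisfiable formula of size polynomial in $d$ all of whose models have at least $2^{2^d}$ worlds.
\end{corollary}
\begin{proof}
Use the register of Proposition~\ref{prp:lower}. For each of $2^d$ addresses, the process forks and writes $0$ on one branch and $1$ on the other. It then reads all addresses. The formula $\Phi$ is satisfiable. Suppose that in some model two branches finish writing at the same world. They wrote opposite bits at some address. The reading phase from that world continues both branches, so its guess for that address must equal both bits. This is impossible.\qed
\end{proof}

Corollary~\ref{cor:size} refutes the bound of $2^{|\phi|}$ worlds stated in \cite[Section 2.2]{Jumps} and \cite[Proposition 1]{NEXP}. Worlds that agree on all subformulas can hold different records, and then cannot always be identified.

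The modal counterpart of $J$ is the normal modal logic obtained by replacing each $t:_i$ in the axioms by a box. It is determined by the frames for $J$. In \cite{NEXP} a justification logic was separated from its counterpart on the assumption that $\cc{EXP}\neq\cc{NEXP}$. We need no such assumption.

\begin{corollary}
For constant specifications as in Theorem~\ref{thm:main}, satisfiability for $\mathcal H_7$ is not in \cc{EXP}, while satisfiability for its modal counterpart is.
\end{corollary}
\begin{proof}
The first claim follows from the time hierarchy theorem. For the second, the closure of arbitrary relations $1,\dots,7$ under the conversion and verification conditions of $\mathcal H_7$ is given by the regular expressions
\begin{gather*}
\rho_1=1,\quad\rho_2=2,\quad\rho_3=(1\cup2\cup3)^+,\quad\rho_7=1^*7,\\
\rho_6=2^*(6\cup\rho_7),\quad\rho_5=1^*(5\cup\rho_6),\quad\rho_4=\rho_5^*4 .
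\end{gather*}
Replace the $i$-th box by $[\rho_i]$, and add the conjunct $[(1\cup\dots\cup7)^*](\langle1\rangle\top\wedge\langle2\rangle\top)$. This is a reduction to satisfiability for Propositional Dynamic Logic, which is in \cc{EXP} \cite{Pratt}.\qed
\end{proof}

\end{document}
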